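\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cf}{\mathbin{\Box\!\!\rightarrow}}
\newcommand{\mcf}{\mathbin{\Diamond\!\!\rightarrow}}
\newcommand{\ucf}{\mathbin{\blacksquare\!\!\rightarrow}}
\newcommand{\emcf}{\mathbin{\blacklozenge\!\!\rightarrow}}
\newcommand{\qptl}{\texttt{QPTL}\xspace}
\newcommand{\qptlc}{\texttt{QPTL}$_\mathit{cf}$\xspace}
\newcommand{\qptlu}{\texttt{QPTL}$_\mathit{cf}^{\,\exists}$\xspace}
\newcommand{\U}{\mathcal{U}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\some}{\langle\vec X\rangle}
\newcommand{\somewf}{\langle\vec X\rangle_{\mathit{wf}}}
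\newcommand{\ka}{\mathsf{a}}
\newcommand{\kb}{\mathsf{b}}
\newcommand{\kc}{\mathsf{c}}
\newcommand{\kd}{\mathsf{d}}

\title{Temporal Counterfactuals in Unknown Universes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finkbeiner and Siber proved that satisfiability and trace checking are decidable for their temporal logic of counterfactuals when the similarity relation and the universe of traces are given in \qptl. We extend the logic with unnested second-order quantifiers over arbitrary, possibly non-regular, subuniverses and properties. For \qptl-definable similarity relations, we eliminate these quantifiers effectively in three cases: when their scope uses only the conditionals `Universal Would' and `Existential Might', when the similarity relation is total, and when they range over well-founded universes. The last two cases admit all eight conditionals of the logic. In each case both problems remain decidable, and one can decide whether a formula holds in \emph{some} universe, without being given one. Adding any one of the other six conditionals to the first case makes both problems undecidable.
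\end{abstract}

\section{Introduction}

Counterfactual conditionals let us say why a system behaves as it does. Consider a trace $t$ on which a request $r$ is repeated forever and an alarm $a$ keeps ringing. The statement `Had the requests eventually stopped, the alarm would eventually have stopped as well' combines temporal operators with a conditional $\ucf$:
\[ t \vDash (\Diamond\Box\lnot r) \ucf (\Diamond\Box\lnot a) \enspace . \]
In the semantics of Lewis~\cite{Lewis73}, its truth depends on a \emph{universe} of possible traces and on a \emph{similarity relation} that orders them by their distance from $t$. Finkbeiner and Siber~\cite{FS23} developed this idea into the logic \qptlc, which relates formulas of Quantified Propositional Temporal Logic (\qptl) by eight conditionals. These are Lewis' `Would' and `Might', the variants `Universal Would' and `Existential Might' for non-total similarity, and a minimal version of each. Their main theorem says that satisfiability is decidable if both the similarity relation and the universe are given in \qptl~\cite[Theorem~15]{FS23}. The same holds for trace checking~\cite[Theorem~16]{FS23}.

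Taking the universe as an input suits the analysis of a finished system. Other questions arise before there is one. Is a list of counterfactual requirements consistent? Does one of them follow from the others, whichever traces the system turns out to have? These questions quantify over sets of traces. So does the question of whether several conditionals have a common antecedent.

Two natural approaches fail. A translation into the hyperlogic \texttt{HyperQPTL} now produces a satisfiability problem with a $\forall\exists\forall$ alternation, and already the $\forall\exists$ fragment is undecidable~\cite{CFHH19}. One could instead run the known procedure on every \qptl-definable universe in turn. This misses solutions, because some satisfiable formulas hold in no such universe (Example~\ref{ex:nonregular}).

We show that the quantifier over universes can nevertheless be eliminated. From an arbitrary witnessing universe we select a sequence of tuples of traces of bounded width. We then cut these tuples into blocks and reassemble them into a sequence that is described by four infinite words and a set of cut points. This changes the similarity order between the traces, but we prove that it does not change the truth values of the conditionals in question.

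\paragraph{Contributions.} All our results concern \qptl-definable similarity relations.
\begin{itemize}
\item We extend \qptlc with unnested quantifiers over subuniverses and properties (Section~\ref{sec:logic}). A formula defines an effectively $\omega$-regular set of traces if similarity is total, or if each quantifier ranges over well-founded universes or has only `Universal Would' and `Existential Might' in its scope (Theorem~\ref{thm:main}). The two theorems of Finkbeiner and Siber are the case without quantifiers.
\item In the same three cases, we decide satisfiability and validity when no universe is given (Corollary~\ref{cor:sat}).
\item We show that the list of operators is maximal. With non-total similarity and arbitrary subuniverses, adding any of the other six conditionals leads to undecidability (Theorem~\ref{thm:undec}).
\end{itemize}
Sections~\ref{sec:prelim} and~\ref{sec:cf} provide the background. All proofs are in Appendix~\ref{app:proofs}.

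\paragraph{Related Work.}
The extensions of~\cite{FS23} that we know of all work in a given system. Finkbeiner and Siber~\cite{FS25} model check nested counterfactual, temporal and epistemic operators. Finkbeiner et al.~\cite{FFMS24} synthesize the unique temporal cause of an effect, and Carelli et al.~\cite{CFS25} bound its size. Closest to our logic is that of Finkbeiner, Frenkel and Siber~\cite{FFS25}. It has second-order quantifiers over causes, and their algorithm for a fragment relies on causes being unique. Our witnesses need be neither unique nor regular. Unrestricted quantification over sets of traces is undecidable~\cite{BFFM23}. Satisfiability of hyperlogics is decidable for the prefix $\exists^*\forall^*$~\cite{CFHH19}, and beyond it under restrictions on the temporal operators or the models~\cite{MZ20,BCFHK22}. We place no restriction on the temporal formulas.

Our selection step adapts Fine's selective filtration for transitive frames~\cite{Fine85}. The idea of shuffling the blocks of Ramsey factorizations, and of controlling the result by transitivity, comes from B\'ar\'any, Kaiser and Rubin~\cite{BKR08}, who applied it to equivalence relations. Infinite cliques can be detected in complements of $\omega$-regular equivalence relations~\cite{LS19,BG23}. In contrast, quantification over infinite chains of an $\omega$-regular partial order does not preserve regularity~\cite{GQ}, so we cannot simply quantify over the selected sequence.

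\section{Regular Sets of Traces}\label{sec:prelim}

A \emph{trace} is an infinite word over $\Sigma=2^{\mathit{AP}}$, for a finite set $\mathit{AP}$ of atomic propositions. A \emph{lasso} is a trace of the form $uv^\omega$. The logic \qptl adds quantifiers over propositions to linear-time temporal logic. We only use that its formulas and B\"uchi automata can be translated into each other~\cite{SVW87}.

We read a tuple of traces as one word over a product alphabet, and call a relation between traces \emph{regular} if it is $\omega$-regular in this reading. By B\"uchi's theorem~\cite{Buchi62}, these are exactly the relations definable in the monadic second-order logic of $(\mathbb N,<)$, and the translations are effective. In particular, regular relations are effectively closed under Boolean operations and under quantification over traces. Emptiness and membership of a lasso are decidable.

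\section{Counterfactuals in a Given Universe}\label{sec:cf}

\subsection{The Eight Conditionals}

A \emph{universe} $\U$ is a set of traces, which we also call points. A \emph{similarity relation} assigns to each $t\in\U$ a preorder $\leq_t$ on $\U$ with least element $t$. It is \emph{regular} if it is regular as a ternary relation, and \emph{total} if every $\leq_t$ is total. When the reference trace $t$ is fixed, we drop the subscript. We say that $u$ is \emph{below} $v$ if $u\leq v$, and write $u<v$ if moreover $v\not\leq u$. The set $\dn w$ consists of the points below $w$, and $\up P$ consists of the points that have a point of $P$ below them.

\begin{definition}[Conditionals~\cite{Lewis73,FS23}]\label{def:cf}
For $\alpha,\beta\subseteq\U$, let
\[ G(\alpha,\beta)=\{w\in\alpha\mid \alpha\cap\dn w\subseteq\beta\}=\alpha\setminus\up(\alpha\setminus\beta) \enspace . \]
`Would', written $\alpha\cf\beta$, holds iff $\alpha=\emptyset$ or $G(\alpha,\beta)\neq\emptyset$. `Universal Would', written $\alpha\ucf\beta$, holds iff $\alpha\subseteq\up G(\alpha,\beta)$. `Might' and `Existential Might' are their duals:
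\[ \alpha\mcf\beta\equiv\lnot(\alpha\cf\lnot\beta) \enspace , \qquad \alpha\emcf\beta\equiv\lnot(\alpha\ucf\lnot\beta) \enspace . \]
For each of these four operators $\rightsquigarrow$, the \emph{minimal} conditional $\alpha\rightsquigarrow_{\min}\beta$ holds iff $\alpha\rightsquigarrow\beta$ holds and $\alpha'\rightsquigarrow\beta$ fails whenever $\alpha\subsetneq\alpha'\subseteq\U$.\footnote{We compare antecedents as subsets of the universe. In a given regular universe, comparing them as sets of arbitrary traces only adds the decidable condition that $\alpha$ contains the complement of $\U$.}
\end{definition}

A universe is \emph{well-founded} at $t$ if it has no infinite chain $w_0>_t w_1>_t\cdots$. This is the Limit Assumption in the form used in~\cite{FFMS24}. Conditionals can force it to fail.

\begin{example}\label{ex:chain}
Order traces by inclusion of their sets of differences from $t=\emptyset^\omega$. The traces $\ka_i=\emptyset^i\{a\}^\omega$ form a chain $\ka_0>\ka_1>\cdots$. Let $\ka$ be the set of all $\ka_i$, and let $\mathit{even}$ hold at those with even index. The formula
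\[ \mathit{inf}(\ka)\;\equiv\;(\ka\emcf\mathit{even})\land(\ka\emcf\lnot\mathit{even}) \]
holds in a universe iff that universe contains infinitely many $\ka_i$ of each parity.
\end{example}

\subsection{Minimal Antecedents}

Minimal conditionals are first-order expressible~\cite[Lemma~14]{FS23}. We need to know how they behave when the universe changes, and use the following explicit descriptions.

\begin{lemma}\label{lem:min}
Let $N=\U\setminus\alpha$.
\begin{enumerate}
\item[(a)] $\alpha\cf_{\min}\beta$ iff either $\alpha=\beta=\emptyset$, or else $\beta\subseteq\alpha$, $G(\alpha,\beta)\neq\emptyset$, and $u\leq w$ for all $u\in N$ and $w\in G(\alpha,\beta)$.
\item[(b)] $\alpha\mcf_{\min}\beta$ iff $\alpha=\up\beta\neq\emptyset$.
\item[(c)] $\alpha\ucf_{\min}\beta$ iff $\alpha\ucf\beta$, $\beta\subseteq\alpha$, and there are no $u\in N$ and $v\in\beta$ with $u>v$.
\item[(d)] $\alpha\emcf_{\min}\beta$ iff $\beta\neq\emptyset$ and $\alpha\cf_{\min}\up\beta$.
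\end{enumerate}
\end{lemma}

\section{Counterfactuals in an Unknown Universe}

\subsection{QPTL With Universe Quantifiers}\label{sec:logic}

The logic \qptlu has \emph{terms} $\gamma$, \emph{bodies} $\zeta$ and \emph{formulas} $\chi$:
\begin{align*}
\gamma &::= \psi\mid X\mid\lnot\gamma\mid\gamma\land\gamma \enspace , \qquad
\zeta ::= \gamma\mid\gamma\rightsquigarrow\gamma\mid\lnot\zeta\mid\zeta\land\zeta \enspace , \\
\chi &::= \xi\mid\some\,\zeta\mid\somewf\,\zeta\mid\lnot\chi\mid\chi\land\chi \enspace .
\end{align*}
Here $\psi$ is a \qptl formula, $X$ is a property variable, and $\rightsquigarrow$ is any of the eight conditionals. The list $\vec X$ contains the variables of $\zeta$ and may be empty. Finally, $\xi$ is a body without variables, that is, a formula of \qptlc. A term outside of a conditional is evaluated at the reference trace.

A trace $t\in\U$ satisfies $\some\,\zeta$ iff there are a set $Y$ with $t\in Y\subseteq\U$ and subsets of $Y$ for the variables $\vec X$ such that $\zeta$ holds at $t$ in the universe $Y$, ordered by $\leq_t$. None of these sets has to be regular. The quantifier $\somewf$ additionally requires $Y$ to be well-founded at $t$.

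\begin{theorem}\label{thm:main}
Let $\U$ be a regular universe, $\leq$ a regular similarity relation, and $\chi$ a formula of \qptlu. Suppose that $\leq$ is total, or that every subformula $\some\,\zeta$ uses only the conditionals $\ucf$ and $\emcf$. Subformulas $\xi$ and $\somewf\,\zeta$ are not restricted. Then $\{t\in\U\mid t\vDash\chi\}$ is regular, and a B\"uchi automaton for it is computable. In particular, it is decidable whether $\chi$ is satisfiable and whether a given lasso satisfies $\chi$.
\end{theorem}

For $\U=\Sigma^\omega$ the quantifiers range over all universes, which gives the following.

\begin{corollary}\label{cor:sat}
Given a regular similarity relation on $\Sigma^\omega$ and a \qptlc formula $\xi$, it is decidable whether $\xi$ holds at some trace of some universe, and whether it holds at all traces of all universes, in each of these cases:
\begin{enumerate}
\item $\xi$ uses only the conditionals $\ucf$ and $\emcf$;
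\item the similarity relation is total;
\item only universes that are well-founded at the reference trace are considered.
\end{enumerate}
\end{corollary}

\subsection{Selecting and Weaving Witnesses}

A well-founded witness can be shrunk to a bounded number of traces. Example~\ref{ex:chain} shows that this is impossible in general. The next lemma, which holds in every preorder, shrinks an arbitrary witness to one sequence of tuples of bounded width.

Fix a preorder $Y$, conditionals $\alpha_i\ucf\beta_i$ over $Y$ for $1\leq i\leq r$, and points $t_1,\dots,t_p\in Y$ with $p\geq1$. Put $C_i=\alpha_i\setminus\beta_i$ and $G_i=G(\alpha_i,\beta_i)$. The set of \emph{coordinates} is
\[ S=\{1,\dots,r+p\}\times\{1,\dots,(r+1)^r\} \enspace . \]
The coordinates $(g,\cdot)$ form \emph{group} $g$, and $(g,1)$ is its \emph{root}. We write $A^x$ for the entry of a tuple $A$ at the coordinate $x$.

\begin{lemma}[Selection]\label{lem:select}
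There are tuples $A_1,A_2,\ldots\in Y^S$ with the following properties. Membership of $A_n^x$ in $\alpha_i$, $C_i$ and $G_i$, and the statement $A_n^x\geq A_n^y$, do not depend on $n$. The statement $A_n^x\geq A_{n'}^y$, written $x\to y$, does not depend on $n<n'$. Moreover:
\begin{enumerate}
\item[(S1)] The entry at the root of group $r+j$ is always $t_j$.
\item[(S2)] If conditional $i$ is true and $A_n^x\in C_i$, then some $y$ in the group of $x$ satisfies $A_n^y\in G_i$ and $A_n^x\geq A_n^y$.
\item[(S3)] If conditional $e$ is false and $x$ is the root of group $e$, then $A_n^x\in C_e$ and $x\to x$. For every $y\in S$ with $A_n^y\in\alpha_e$, we have $A_n^y=A_n^x$ if $y$ is in group $e$, and $y\to x$ if $x\to y$.
\end{enumerate}
\end{lemma}

Such a sequence still consists of infinitely many unrelated words. We replace it by one that an automaton can guess. Fix a regular universe $\U$, a regular similarity relation, a finite set $\Phi$ of \qptl formulas that includes one for $\U$, and a coordinate $s_0\in S$. A \emph{$t$-tuple} is an element of $(\Sigma^\omega)^S$ whose entry at $s_0$ is $t$. The \emph{diagram} of a pair of $t$-tuples records which of their $2|S|$ entries satisfy which formulas of $\Phi$, which are equal, and which are related by $\leq_t$. There are finitely many diagrams. A sequence $(A_n)$ is \emph{uniform}, with diagram $\Delta$, if all pairs $(A_n,A_{n'})$ with $n<n'$ have diagram $\Delta$.

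\begin{lemma}[Weaving]\label{lem:weave}
For each diagram $\Delta$ one can compute a regular set $R_\Delta$ of traces such that the following two statements hold.
\begin{enumerate}
\item If $t\in R_\Delta$, then some uniform sequence of $t$-tuples has diagram $\Delta$.
\item Let $(A_n)$ be a uniform sequence of $t$-tuples with entries in $\U$, and define $\to$ from it as above. Then there is a uniform sequence $(B_n)$ of $t$-tuples whose diagram $\Delta$ satisfies $t\in R_\Delta$, and such that for all $x,y\in S$ and $i\neq j$:
\begin{enumerate}
\item[(W0)] The pairs $(B_i,B_i)$ and $(A_i,A_i)$ have the same diagram. An entry that is constant along $(A_n)$ has the same constant value along $(B_n)$.
\item[(W1)] For ${\rhd}\in\{\geq,>\}$, if $B_i^x\rhd B_j^y$ and $A_1^y\geq A_1^x$, then $A_i^x\rhd A_j^y$.
\item[(W2)] If $B_i^x\geq B_j^y$ and $x\to x$, then $x\to y$.
\item[(W3)] If $B_i^x\geq B_j^y$ and $y\to x$, then $B_k^y\geq B_l^x$ for all $k<l$.
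\end{enumerate}
\end{enumerate}
\end{lemma}

The two sequences may have different diagrams. For instance, a descending chain of $(A_n)$ may become an antichain of $(B_n)$. `Existential Might' tolerates this, since it needs only one branch of the order on which the consequent keeps recurring. Properties (W2) and (W3) ensure that such a branch survives, either as a chain or as a minimal point of the antecedent. Property (W1) ensures that no new branch refutes a `Universal Would'.

\subsection{The Remaining Operators}

Lewis' `Might' constrains all branches at once, and minimal conditionals constrain all pairs of points. Without totality or well-foundedness, each of them is enough to encode a tiling problem.

\begin{theorem}\label{thm:undec}
Let $\rightsquigarrow$ be any one of $\cf$, $\mcf$, $\cf_{\min}$, $\mcf_{\min}$, $\ucf_{\min}$, $\emcf_{\min}$. Given a regular universe, a regular similarity relation, and a \qptlu formula that uses only $\ucf$, $\emcf$ and $\rightsquigarrow$, satisfiability and trace checking on lassos are undecidable. This holds already for one quantifier and no property variables.
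\end{theorem}

\subsection{Examples}

\paragraph{Unknown Antecedents.}
Finkbeiner and Siber suggest discovering causes by synthesizing antecedents~\cite[Section~5]{FS23}. For $\ucf$ and $\emcf$, Theorem~\ref{thm:main} decides whether an antecedent exists under any Boolean combination of requirements. For example,
\[ \langle X\rangle\;\Big(\lnot X\land(X\ucf\Box\lnot\mathit{error})\land(X\emcf\Diamond\mathit{done})\land\big((X\land\Diamond\mathit{fault})\emcf\Diamond\mathit{error}\big)\Big) \]
asks for a property that fails on the reference trace, would have prevented the error, might have completed the task, and might have been insufficient under a fault. The two conditionals only inspect points of their antecedent. Hence, when all antecedents imply $X$, passing to a subuniverse that contains $X$ changes nothing, and the formula asks for a set $X$ in the \emph{given} universe.

\paragraph{Non-regular Witnesses.}
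A witnessing universe cannot always be described in \qptl. Our example uses the relation of having equal ends, whose complement has infinite cliques but no regular infinite ones~\cite{KL08}.

\begin{example}\label{ex:nonregular}
Let $\U$ consist of the reference trace and of points $\ka_i$, $\kc(i,\tau)$ and $\kd(i,\tau)$, for $i\in\mathbb N$ and $\tau\in\{0,1\}^\omega$. As a trace, such a point shows its kind in the first letter, has a mark at position $i$, and carries $\tau$ on a separate proposition. Put $\ka_i$ above $\ka_j$ for $i<j$, and above $\kc(j,\tau)$ and $\kd(j,\tau)$ for $i\leq j$. Put $\kc(i,\tau)$ above $\kd(i,\tau)$. Put both of these above $\kc(j,\tau')$ and $\kd(j,\tau')$ if $i<j$ and $\tau,\tau'$ have equal ends, that is, differ in finitely many positions. This order is regular. Consider
\[ \mathit{inf}(\ka)\land\big((\ka\lor\kc)\ucf\kc\big)\land\big((\kc\lor\kd)\ucf\kd\big) \enspace . \]
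The formula holds if we keep all $\ka_i$, $\kc(i,\tau_i)$ and $\kd(i,\tau_i)$, where no two $\tau_i$ have equal ends.

Suppose that it holds in a regular $Y\subseteq\U$. By the first two conjuncts, $Y$ contains points $\kc(i,\tau)$ for infinitely many $i$. For infinitely many of these $i$, an accepting run of an automaton for $Y$ is in one and the same state after position $i$. Replace the rest of each such trace by a fixed lasso accepted from that state. A lasso has finitely many shifts, so $Y$ contains points $\kc(i,\tau_i)$ with equal ends for infinitely many $i$. Every $\kc$- or $\kd$-point below one of them has a further $\kc$-point below it. This refutes the last conjunct.
\end{example}

\section{Conclusion}

For regular similarity relations, temporal counterfactuals can be decided without knowing the universe if similarity is total, if universes are well-founded, or if only `Universal Would' and `Existential Might' are used. These two operators were introduced for semantic reasons, and our results give an algorithmic reason to prefer them as well. We have not determined the complexity of the procedure. Also, the proof of Theorem~\ref{thm:undec} constructs its own similarity relations. We leave open whether the full logic is decidable over all universes for the particular subset relation of Example~\ref{ex:chain}.

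\appendix

\section{Further Background}\label{app:background}

\paragraph{Semigroups.}
For finitely many $\omega$-regular languages over an alphabet $\Gamma$, there is a morphism $\mu$ from $\Gamma^+$ to a finite semigroup with the following property~\cite{Buchi62}: if $\mu(u_k)=\mu(v_k)$ for all $k$, then $u_0u_1\cdots$ and $v_0v_1\cdots$ belong to the same of these languages.

\paragraph{Ultrafilters.}
We fix a non-principal ultrafilter on the positive integers. A statement holds for \emph{almost all} $n$ if it holds on a set of the ultrafilter. A finite coloring of the pairs $n<n'$ has a \emph{limit color}, which for almost all $n$ is taken for almost all $n'$. Every set of the ultrafilter has an infinite subset on which all pairs have the limit color. Indeed, its elements can be chosen one after the other, each from a finite intersection of sets of the ultrafilter.

\paragraph{Tilings.}
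It is undecidable whether a finite set of Wang tiles can tile the plane~\cite{Berger66}. By compactness, it can do so iff it can tile the $n\times n$ square for every $n$.

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:min}]
We call a set an antecedent if it makes the non-minimal conditional under consideration true.

(a) If $\beta=\emptyset$, then $\emptyset$ is the only antecedent and $G(\alpha,\beta)$ is always empty. Let $\beta\neq\emptyset$. Then $\beta$ is an antecedent, so $\emptyset$ is not maximal. A nonempty $\alpha$ is an antecedent iff $G(\alpha,\beta)\neq\emptyset$. For $w\in G(\alpha,\beta)$, the set $\alpha\cup\beta\cup(\U\setminus\dn w)$ is an antecedent, so maximality implies the stated conditions. Conversely, assume the conditions, and let $\alpha'\supseteq\alpha$ and $w\in G(\alpha',\beta)$. Then $w\in\beta\subseteq\alpha$, so $w\in G(\alpha,\beta)$. Hence $\alpha'\cap N\subseteq\alpha'\cap\dn w\subseteq\beta\subseteq\alpha$, and $\alpha'=\alpha$.

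(b) We have $\alpha\mcf\beta$ iff $\emptyset\neq\alpha\subseteq\up(\alpha\cap\beta)$. So $\up\beta$ contains every antecedent, and it is an antecedent if it is nonempty.

(c) Let $\alpha$ be an antecedent. Then so is $\alpha\cup\beta$. Indeed, each of its points lies in $G(\alpha\cup\beta,\beta)$, or is above a point of $\alpha\setminus\beta$ and hence above a point of $G(\alpha,\beta)\subseteq G(\alpha\cup\beta,\beta)$. Next, let $\beta\subseteq\alpha$ and $u>v\in\beta$, and take $w\in G(\alpha,\beta)$ below $v$. Since $u\not\leq w$, we have $w\in G(\alpha\cup\{u\},\beta)$. So $w$ serves as a witness for all points above $u$, and the other points keep their witnesses. Thus $\alpha\cup\{u\}$ is an antecedent, and the conditions are necessary. Conversely, assume them, and let $u\in N$ belong to an antecedent $\alpha'$. Then $u\notin\beta$, so a point $v\in G(\alpha',\beta)\subseteq\beta$ below $u$ is strictly below $u$. This is excluded.

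(d) We have $\alpha\emcf\beta$ iff some $w\in\alpha$ satisfies $\alpha\cap\dn w\subseteq\up(\alpha\cap\beta)$. In this case $\beta\neq\emptyset$, and $\alpha\cup\up\beta$ is an antecedent with the same $w$. So both sides of (d) imply $\emptyset\neq\up\beta\subseteq\alpha$, the right side by (a). For sets $\alpha'\supseteq\up\beta\neq\emptyset$, the statements $\alpha'\emcf\beta$ and $\alpha'\cf\up\beta$ coincide.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Throughout, $i$ ranges over the true conditionals and $e$ over the false ones.

\emph{Levels.} Let $K_e$ be the set of all $v\in\alpha_e$ with $\alpha_e\cap\dn v\subseteq\up C_e$. It is nonempty because conditional $e$ is false, and it is downward closed within $\alpha_e$. The \emph{level} of a point $v$ is
\[ \lambda(v)=\{i\mid v\in\up C_i\}\cup\{e\mid v\in\up K_e\} \enspace . \]
If $u\leq v$, then $\lambda(u)\subseteq\lambda(v)$. Choose $\lambda_e$ minimal under inclusion among the levels of points of $K_e$. Let $D_e$ be the set of points of $C_e\cap K_e$ of level $\lambda_e$. Since $e\in\lambda_e$ and $\lambda_e$ is minimal, we have:
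\begin{enumerate}
\item[(i)] every point of level $\lambda_e$ has a point of $D_e$ below it;
\item[(ii)] every point of $\alpha_e$ below a point of $D_e$ has level $\lambda_e$.
\end{enumerate}

\emph{Closures.} For $v\in C_i$, choose $f_i(v)\in G_i$ below $v$. Let $\mathit{cl}(v)$ be the closure of $\{v\}$ under these partial functions. No point below $f_i(v)$ lies in $C_i$. Hence no function can occur twice in a composition, so $|\mathit{cl}(v)|\leq(r+1)^r$, and
\begin{enumerate}
\item[(iii)] $\lambda(u)\subsetneq\lambda(v)$ for all $u\in\mathit{cl}(v)\setminus\{v\}$.
\end{enumerate}
We identify a coordinate $x$ with its sequence of entries $x_1,x_2,\dots$. Once a root $x$ is defined, we let the $n$-th entries of its group enumerate $\mathit{cl}(x_n)$, with repetitions. This gives (S2). For the moment, let $x\to y$ mean that for almost all $n$ we have $x_n\geq y_{n'}$ for almost all $n'$.

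\emph{Roots.} The root of group $r+j$ is constantly $t_j$, and that of group $i$ is constantly $t_1$. We then treat the levels $\lambda$ of the form $\lambda_e$ one by one, in order of non-increasing cardinality. Let $E=\{e\mid\lambda_e=\lambda\}$. For a point $v$ of level $\lambda$, let $T(v)$ be the set of the already defined coordinates $z$ such that almost all $z_n$ have level $\lambda$ and are below $v$. Choose $w$ of level $\lambda$ with $T(w)$ minimal. Then $T(v)=T(w)$ for all $v\leq w$ of level $\lambda$. We construct roots $x^e$ for $e\in E$, with entries in $D_e\cap\dn w$, such that
\begin{equation}\label{eq:roots}
y\to x^e \quad\text{for all } e\in E \text{ and all } y\in T(w)\cup\{x^{e'}\mid e'\in E\} \enspace .
\end{equation}
If $T(w)=\emptyset$, then (i) yields a weakly descending sequence below $w$ that visits the sets $D_e$, $e\in E$, cyclically. Let $x^e$ list the visits to $D_e$. This satisfies~\eqref{eq:roots}. Otherwise fix $z\in T(w)$, and use (i) to choose $x^e_n\in D_e\cap\dn w$ such that $x^e_n\leq z_n$ for almost all $n$. For $y$ as in~\eqref{eq:roots}, almost all $y_n$ have level $\lambda$ and are below $w$, so that $z\in T(y_n)$. This means $y\to z$, and hence $y\to x^e$.

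\emph{Verification of (S3).} Let $x=x^e$, with $\lambda$, $E$ and $w$ as above. We have $x_n\in C_e$, and $x\to x$ by~\eqref{eq:roots}. By (ii) and (iii), $x_n$ is the only point of $\alpha_e$ in $\mathit{cl}(x_n)$. Now suppose that $x\to y$ and that almost all $y_n$ lie in $\alpha_e$. Then almost all $y_n$ are below $w$ and, by (ii), have level $\lambda$. If $y$ was defined before $\lambda$ was treated, this says that $y\in T(w)$. Otherwise $y$ lies in a group $e'$ with $|\lambda_{e'}|\leq|\lambda|$. Then (iii) forces $y_n=x^{e'}_n$ for almost all $n$, and $e'\in E$. In both cases~\eqref{eq:roots} gives $y\to x$.

Finally, we pass to a subsequence on which all the finitely many statements about one or two indices in the lemma have their limit values (Appendix~\ref{app:background}). On it, the two meanings of $\to$ agree.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weave}]
\emph{The sets $R_\Delta$.} Consider a partition of $\mathbb N$ into nonempty finite intervals, called blocks $0,1,2,\dots$, and four $t$-tuples $V_\infty,V_*,V_1,V_2$. A \emph{schedule} with \emph{start} $i\geq2$ is a word $\sigma\in\infty^i\,{*}\,\{1,2\}^\omega$. It defines the $t$-tuple $V(\sigma)$ that agrees with $V_{\sigma(k)}$ on each block $k$. A pair of schedules with starts $i$ and $j$ is \emph{interlaced} if $i+2\leq j$ and its letter pairs after block $j$ form a word in
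\[ \big((1,1)^+\,(2,1)\,(1,1)^+\,(1,2)\big)^\omega \enspace . \]
Let $t\in R_\Delta$ iff there are a partition and four $t$-tuples such that $(V(\sigma),V(\sigma'))$ has diagram $\Delta$ for every interlaced pair $(\sigma,\sigma')$. A partition is given by an infinite set of positions, and a schedule by a labeling of positions that is constant on blocks. So this is a monadic second-order definition, and $R_\Delta$ is effectively regular.

There are schedules $\sigma_1,\sigma_2,\dots$ such that $(\sigma_n,\sigma_{n'})$ is interlaced for all $n<n'$. To see this, divide the blocks from block $2$ on into rounds $q=1,2,\dots$, where round $q$ has slots $0,\dots,2q$. Let $\sigma_n$ start in slot $0$ of round $n$, have the letter $2$ in slot $2n$ of every round $q\geq n$, and have the letter $1$ elsewhere after its start. The tuples $V(\sigma_n)$ prove the first statement.

\emph{Homogeneous blocks.} Let $(A_n)$ be as in the second statement. We may pass to subsequences, since they have the same diagram. Let $\mu$ be the morphism of Appendix~\ref{app:background} for the regular conditions that make up a diagram, where $t$ is read from the entry at $s_0$. By compactness, we may assume that there is a $t$-tuple $A_\infty$ with which each $A_n$ agrees on the positions $[0,n)$. Color each four-element set $H$ of indices by the list of the values of $\mu$ on the factors $(A_a,A_b)[c,d)$, for $a,b\in H\cup\{\infty\}$ and $c<d$ in $H$. Ramsey's theorem gives a homogeneous set $d_1<d_2<\cdots$. Rename $A_{d_n}$ to $A_n$, put $d_0=0$, and let block $k$ be $[d_k,d_{k+1})$.

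Now $A_n$ agrees with $A_\infty$ on all blocks $k<n$. For $k\geq1$ and $a,b\in\{1,\dots,k,\infty\}$, the value of $(A_a,A_b)$ on block $k$ depends only on the order relations between $a$, $b$ and $k$. If $a,b\neq k$, this value is idempotent, because it is also the value on block $k+1$ and on the union of the two blocks.

\emph{Rows.} A \emph{row} has a start $i\geq2$ and a height function $h$ with $1\leq h(k)<k$ for all $k>i$. It is the $t$-tuple that agrees with $A_i$ on the blocks $k\leq i$ and with $A_{h(k)}$ on each block $k>i$. In particular, $A_i$ is the row with start $i$ and constant height $i$. For a row $F$ with start $i$, the pairs $(F,F)$ and $(A_i,A_i)$ have the same value on every block, and hence the same diagram. So the entries of rows lie in $\U$, where $\leq$ is transitive.

Take two rows with starts $i$ and $j\geq i+2$ and with heights $h$ and $h'$. The value of this pair on the blocks $0,\dots,j$ is a product of five factors: the value on block $0$, an idempotent for the blocks $1,\dots,i-1$, the value on block $i$, an idempotent for the blocks $i+1,\dots,j-1$, and the value on block $j$. None of these depends on the rows. On a block $k>j$, the value is an idempotent determined by the sign of $h'(k)-h(k)$. Call the pair \emph{rising} if all these signs are positive. Call it \emph{crossing} if they form the word $(0\,{-}\,0\,{+})^\omega$ after finite runs of equal signs are contracted. By idempotence, all rising pairs have the diagram of the sequence $(A_n)$, and all crossing pairs have one common diagram $\Delta$.

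Let $V_\infty=A_\infty$, $V_1=A_1$ and $V_2=A_2$. Let $V_*$ agree with $A_k$ on each block $k\geq1$, and with $A_\infty$ on block $0$. Then every interlaced pair of schedules defines a crossing pair of rows. Hence $t\in R_\Delta$, and $B_n=V(\sigma_n)$ is a uniform sequence with diagram $\Delta$. It consists of rows, so it satisfies (W0).

\emph{Four configurations.} Let $\delta$ and $\delta'$ be the $6$-periodic functions of the block number with periods
\[ (0,-1,0,3,3,3) \qquad\text{and}\qquad (3,3,3,0,-1,0) \enspace . \]
Then $\delta+\delta'\geq2$ everywhere. If the heights of two rows differ by $\pm\delta$ or $\pm\delta'$, then the pair is crossing for a suitable residue of the later start modulo $6$. Consider rows $F_1,F_2,\dots$ with the following heights.
\[
\begin{array}{c|llll|l|l}
 & F_1 & F_2 & F_3 & F_4 & \text{rising} & \text{crossing}\\ \hline
\text{I} & 3 & 3+\delta & 3+\delta+\delta' & & (F_1,F_3) & (F_1,F_2),\,(F_2,F_3)\\
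\text{II} & 1 & 3 & 3+\delta & & (F_1,F_2),\,(F_1,F_3) & (F_2,F_3)\\
\text{III} & 3 & 4 & 4-\delta' & 3+\delta & (F_1,F_2),\,(F_3,F_4) & (F_2,F_3),\,(F_1,F_4)\\
\text{IV} & 3 & 4-\delta' & 4 & 3+\delta & (F_1,F_3),\,(F_2,F_4) & (F_2,F_3),\,(F_1,F_4)
\end{array}
\]
All heights lie between $1$ and $6$. In each line, every row is the later member of at most one listed crossing pair. So we can choose increasing starts, at least $6$ and at least $2$ apart, that make the listed pairs rising and crossing.

For (W1), use line I. If $i<j$, then $F_1^x\rhd F_2^y\geq F_2^x\rhd F_3^y$. If $i>j$, then $F_3^x\rhd F_2^y\geq F_2^x\rhd F_1^y$. In both cases the claim follows because $(F_1,F_3)$ is rising.

For (W2), use line II. If $i<j$, then $F_1^x\geq F_2^x\geq F_3^y$. If $i>j$, then $F_1^x\geq F_3^x\geq F_2^y$. In both cases the outer rows form a rising pair, so $x\to y$.

For (W3) with $i<j$, line III gives $F_1^y\geq F_2^x\geq F_3^y\geq F_4^x$. With $i>j$, line IV gives $F_1^y\geq F_3^x\geq F_2^y\geq F_4^x$. The claim follows because $(F_1,F_4)$ is crossing.
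\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Definition~\ref{def:cf} and Lemma~\ref{lem:min}, a subformula $\xi$ is first-order definable from regular relations, and so defines an effectively regular set. By closure under Boolean operations, it remains to treat the two quantifiers.

\medskip\noindent\emph{The quantifier $\some$: normal form.}
A \emph{comparison} is a statement $\exists u\in P\,\exists v\in Q.\ u\rhd v$, with terms $P,Q$ and ${\rhd}\in\{\geq,>\}$. We write $\zeta$ as a Boolean combination of terms, of conditionals $\alpha_i\ucf\beta_i$ for $1\leq i\leq r$, and, only if $\leq$ is total, of comparisons. For $\emcf$ this is duality.

Suppose that $\leq$ is total. The set $G(\alpha,\beta)$ is downward closed in $\alpha$. If it is nonempty, then every point of $\alpha$ is therefore above one of its points. Hence $\cf$ and $\mcf$ coincide with $\ucf$ and $\emcf$, as in~\cite[Proposition~9]{FS23}. For the same reason, the last condition of Lemma~\ref{lem:min}(a) says that no point of $N$ is strictly above a point of $\alpha$. Emptiness of a term $\gamma$ is expressed by $\gamma\ucf\mathit{false}$, which also covers inclusions between terms. This handles (a) and (c). The inclusion $\up\beta\subseteq\alpha$ is a negated comparison. Given this inclusion, (b) says that $\alpha\mcf\beta$, and (d) says that $\alpha\emcf\beta$ and no point of $N$ is strictly above a point of $\alpha$.

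\medskip\noindent\emph{The algorithm.}
Let $p$ be one plus twice the number of comparisons. Define $S$ as for Lemma~\ref{lem:select}, and let $s_0$ be the root of group $r+1$. Let $\Phi$ consist of the \qptl formulas of $\zeta$ and the one for $\U$. From the $n$-th tuple of a sequence we will keep only one group, namely the entries indexed by
\[ I=\{(n,x)\mid n\geq1,\ x \text{ lies in a group } g \text{ with } g\equiv n \!\!\pmod{r+p}\} \enspace . \]
A diagram $\Delta$ and a map $\nu$ from $S$ to sets of variables define a structure on $I$. Its order and its \qptl formulas are those of a uniform sequence with diagram $\Delta$, and $(n,x)$ belongs to the variables in $\nu(x)$. Call $(\Delta,\nu)$ \emph{accepting} if
\begin{itemize}
\item $\Delta$ places all entries in $\U$,
\item $\nu(x)=\nu(y)$ whenever $\Delta$ equates an entry at $x$ with an entry at $y$, and
\item $\zeta$ holds in this structure, with $(r+1,s_0)$ as the reference point.
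\end{itemize}
This is decidable by B\"uchi's theorem, since $\zeta$ is a first-order statement and the structure is first-order interpretable in $(\mathbb N,<)$ with residue classes. We claim that $t\vDash\some\,\zeta$ iff $t\in R_\Delta$ for some accepting $(\Delta,\nu)$. This describes the required set as a computable finite union of regular sets.

Suppose that $t\in R_\Delta$ and $(\Delta,\nu)$ is accepting. Take a uniform sequence $(B_n)$ of $t$-tuples with diagram $\Delta$, put $Y'=\{B_n^x\mid(n,x)\in I\}$, and interpret the variables according to $\nu$. This is well defined, and $t\in Y'\subseteq\U$. The map $(n,x)\mapsto B_n^x$ is onto $Y'$, and it preserves and reflects the order and all terms. So $\zeta$ holds at $t$ in $Y'$.

\medskip\noindent\emph{Completeness.}
Conversely, let $\zeta$ hold at $t$ in $Y$, for some values of the variables. Let $t_1=t$, and let $t_2,\dots,t_p$ include witnesses for all true comparisons. Apply Lemma~\ref{lem:select}. By Ramsey's theorem, pass to a uniform subsequence $(A_n)$ on which the set $\nu(x)$ of variables containing $A_n^x$ does not depend on $n$. Lemma~\ref{lem:weave} gives $(B_n)$ and $\Delta$ with $t\in R_\Delta$. We show that $(\Delta,\nu)$ is accepting.

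By (W0), all entries lie in $\U$, and equalities within one tuple respect $\nu$. If $B_n^x=B_{n'}^y$ for all $n<n'$, then $B_2^x=B_3^y=B_1^x=B_2^y$, so equalities between tuples respect $\nu$ as well. Define $Y'$ as above. The points $B_n^x$ and $A_n^x$ satisfy the same terms, and $Y'$ contains $t_1,\dots,t_p$ by (S1) and (W0). Hence the terms at $t$ and the true comparisons keep their values. Three cases remain.

\emph{A true conditional $i$ stays true.} Otherwise, there is a point $v\in\alpha_i$ of $Y'$ such that, within $Y'$, every point of $\alpha_i$ below $v$ has a point of $C_i$ below it. We alternate between this fact and (S2), which transfers to $(B_n)$ by (W0). This gives an infinite sequence
\[ B_{n_1}^{x_1}\geq B_{n_1}^{y_1}\geq B_{n_2}^{x_2}\geq B_{n_2}^{y_2}\geq\cdots \]
in $Y'$, where $A_n^{x_k}\in C_i$, $A_n^{y_k}\in G_i$ and $A_n^{x_k}\geq A_n^{y_k}$ hold in $Y$ for all $n$ and $k$. Choose $k<l$ with $y_k=y_l$, and write $y=y_l$ and $x=x_l$. Then $B_{n_k}^y\geq B_{n_l}^x$ and $A_1^x\geq A_1^y$. We obtain $A_{n_k}^y\geq A_{n_l}^x$, by (W0) if $n_k=n_l$ and by (W1) otherwise. So in $Y$ a point of $C_i$ is below a point of $G_i$, a contradiction.

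\emph{A false conditional $e$ stays false.} Let $x$ be the root of group $e$, and let $(n,x)\in I$. By (S3), $B_n^x\in C_e\subseteq\alpha_e$. Take any $(n',y)\in I$ with $B_{n'}^y\in\alpha_e$ and $B_n^x\geq B_{n'}^y$. It suffices to find a point of $C_e$ in $Y'$ below $B_{n'}^y$. If $n'=n$, then $y$ lies in group $e$, and $B_n^y=B_n^x\in C_e$ by (S3) and (W0). Let $n'\neq n$. Since $x\to x$, (W2) gives $x\to y$. Then (S3) gives $y\to x$, and (W3) gives $B_{n'}^y\geq B_{n''}^x$ for all $n''>n'$. Any such $n''$ with $(n'',x)\in I$ provides the required point.

\emph{A false comparison stays false.} Suppose that $B_n^x\rhd B_{n'}^y$, with $B_n^x\in P$ and $B_{n'}^y\in Q$. The comparison is false in $Y$, so $A_1^x\rhd A_1^y$ fails, and totality gives $A_1^y\geq A_1^x$. By (W0) or (W1), $A_n^x\rhd A_{n'}^y$. This makes the comparison true in $Y$, a contradiction.

Thus $\zeta$ holds in $Y'$ and hence in the structure on $I$, which proves the claim.

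\medskip\noindent\emph{The quantifier $\somewf$.}
By Definition~\ref{def:cf} and Lemma~\ref{lem:min}, every conditional is a Boolean combination of statements $\exists u,v.\ \theta(u,v)$. Here $\theta$ is quantifier-free and mentions only $\leq$ and sets built from terms by Boolean operations and $\up$. Let $\up P_1,\dots,\up P_k$ be all the upward closures that occur for $\zeta$.

Let $\zeta$ hold at $t$ in a well-founded $Y$. We build a forest whose roots are $t$ and two witnesses for each true existential statement. A node $v$ gets a child for each $j$ such that $v\in\up P_j$ and $j$ has not been used on the path to $v$. This child is a minimal point of $P_j$ below $v$. The set $Y'$ of all nodes has a size bounded by a computable function of $\zeta$.

Every node $v\in\up P_j$ has a node of $P_j$ below it. This is clear if $j$ has not been used on the path to $v$. Otherwise that path contains a minimal point $w$ of $P_j$. Some $u\in P_j$ satisfies $u\leq v\leq w$, and minimality gives $w\leq u\leq v$. By induction on their construction, the sets mentioned in the formulas $\theta$, when computed in $Y'$, are the restrictions of those computed in $Y$. So all existential statements keep their values, and $\zeta$ holds in $Y'$.

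Finite universes are well-founded. We may therefore replace $\somewf$ by a bounded number of trace quantifiers and a finite disjunction over the values of the variables at these traces, where equal traces receive equal values. The result defines an effectively regular set.
\end{proof}

Corollary~\ref{cor:sat} follows by applying Theorem~\ref{thm:main} with $\U=\Sigma^\omega$ to the formulas $\langle\rangle\,\xi$ and $\langle\rangle\,\lnot\xi$, or to their well-founded versions. For Theorem~\ref{thm:undec} we need an auxiliary encoding of tilings, which we prove here to keep the reduction self-contained.

\begin{lemma}\label{lem:tiles}
From a finite set of Wang tiles one can compute a regular strict partial order $(P,\succ)$ on infinite words that has an infinite chain $p_0\succ p_1\succ\cdots$ iff the tiles can tile the plane.
\end{lemma}

\begin{proof}
A \emph{line} is a finite, possibly empty, sequence of cells. The cells carry horizontally matching tiles, and at most one of them is starred. A \emph{panel} is a nonempty finite list of delimited lines. A \emph{layout} is an infinite sequence of panels separated by the symbol $\#$. Let $P$ consist of the pairs $(w,Z)$ of a layout and a set of positions such that, in every line, the cells in $Z$ form a prefix. We let $(w,Z)\succ(w,Z')$ iff $Z\subseteq Z'$ and the set $D=Z'\setminus Z$ satisfies the following regular conditions.
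\begin{enumerate}
\item[(T1)] Two consecutive lines that are not separated by a $\#$ in $D$ have equally many cells in $D$, or both have at least two.
\item[(T2)] If two consecutive lines of a panel each have exactly one cell in $D$, then these two cells match vertically.
\item[(T3)] A panel with a cell in $D$ has a starred cell in $D$.
\item[(T4)] If $w$ is cut at every $\#$ outside $Z'$, then each piece contains a line that has exactly one cell in $Z'$, and this cell is in $D$.
\end{enumerate}
By (T4), $D\neq\emptyset$, so $\succ$ is irreflexive. For transitivity, take two consecutive steps with differences $D$ and $D'$, which are disjoint. Conditions (T1) and (T3) pass to $D\cup D'$. So does (T2), because by (T1) the two cells lie both in $D$ or both in $D'$. Condition (T4) is inherited from the second step.

Suppose that $(w,Z_0)\succ\dots\succ(w,Z_n)$, and put $D_k=Z_k\setminus Z_{k-1}$. We show for $k=n,\dots,1$ that some line has exactly one cell in each of $D_k,\dots,D_n$. For $k=n$ this follows from (T4). Given such a line for $k+1$, cut $w$ at every $\#$ outside $Z_k$. By (T4), the piece of the given line contains a line with exactly one cell in $D_k$. Every $\#$ between the two lines lies in $Z_k$. So by (T1), the new line also has exactly one cell in each of $D_{k+1},\dots,D_n$.

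Consider the panel of the line obtained for $k=1$. By (T1), each of its lines has exactly one cell in each $D_k$. These cells are adjacent and appear in the order of $k$, because every $Z_k$ meets the line in a prefix. They match vertically by (T2), and the panel has at least $n$ lines by (T3). So the $n\times n$ square can be tiled, and an infinite chain yields a tiling of the plane.

Conversely, suppose that the plane can be tiled. The reflected Gray code lists the finite sets $H_0=\emptyset,H_1,H_2,\dots$ of positive integers, toggling one element in each step. If the list is cut at all toggles of elements greater than $j$, then in each piece $H_k\cap\{1,\dots,j\}$ runs through all subsets of $\{1,\dots,j\}$. Let panel $0$ be one empty line. For $k>0$, let panel $k$ be a tiled square of side $|H_k|$ with a starred diagonal. Label its columns by the elements of $H_k$ in increasing order, and label each $\#$ by the element toggled there. Let $Z_j$ be the set of positions with a label at most $j$. Then $(w,Z_{j-1})\succ(w,Z_j)$ for all $j\geq1$. Conditions (T1)--(T3) are immediate, and the panels with $H_k\cap\{1,\dots,j\}=\{j\}$ witness (T4).
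\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Let $(P,\succ)$ be as in Lemma~\ref{lem:tiles}, and let $o=\emptyset^\omega$. We construct a regular universe, a regular order $\leq_o$ with least element $o$, and a body $\zeta$ such that $o\vDash\langle\rangle\,\zeta$ iff $\succ$ has an infinite chain. Points are encoded as in Example~\ref{ex:nonregular}. For $t\neq o$ we let $u\leq_t v$ iff $u\in\{t,v\}$. This settles trace checking. For satisfiability, we add a conjunct that defines $\{o\}$.

\emph{The operators $\mcf$ and $\cf$.} By duality it suffices to treat $\mcf$. Take points $\kc(p)$ and $\kd(p)$ for $p\in P$, and put both strictly above $\kc(q)$ and $\kd(q)$ iff $p\succ q$. Let
\[ \zeta\;\equiv\;\big((\kc\lor\kd)\mcf\kc\big)\land\big((\kc\lor\kd)\mcf\kd\big) \enspace . \]
This says that there is a point of one of the two kinds, and that every such point has one of the other kind below it. A universe satisfying $\zeta$ therefore yields an infinite chain. Conversely, given a chain $(p_i)$, keep $o$ and all $\kc(p_i)$ and $\kd(p_i)$.

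\emph{The minimal operators.} Take points $\ka_i$, $\kb_i$, $\kc(i,p)$ and $\kd(i,p)$, for $i\in\mathbb N$ and $p\in P$. Call $\kc(i,p)$ and $\kd(j,q)$ \emph{compatible} if $i<j$ implies $p\succ q$, and $j<i$ implies $q\succ p$. Above $o$, the strict order consists of
\[ \ka_i>\ka_j,\ \ \kb_i>\kb_j\ \ (i<j), \qquad \ka_i>\kc(j,p),\ \ \kb_i>\kd(j,p)\ \ (i\leq j), \qquad \ka_i>\kd(j,p)\ \ (\text{all } i,j), \]
together with some pairs $\kc(i,p)>\kd(j,q)$ specified below. It is transitive for every choice of these pairs. Let
\[ \zeta_0\;\equiv\;\mathit{inf}(\ka)\land\mathit{inf}(\kb)\land\big((\ka\lor\kc)\ucf\kc\big)\land\big((\kb\lor\kd)\ucf\kd\big) \enspace . \]
In a universe $Y\ni o$ that satisfies $\zeta_0$, we have $\ka\subseteq\up\kc$ and $\ka\cup\kb\subseteq\up\kd$, and both the $\kc$-points and the $\kd$-points have unbounded indices. We define a conditional $\zeta_1$ that holds in such a $Y$ iff every $\kc$-point of $Y$ is compatible with every $\kd$-point of $Y$.
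\begin{itemize}
\item For $\mcf_{\min}$ and $\ucf_{\min}$, put a $\kc$-point above a $\kd$-point iff they are incompatible, and let $\zeta_1\equiv(\ka\lor\kb\lor\kd)\rightsquigarrow\kd$. By Lemma~\ref{lem:min}(b) and (c), $\zeta_1$ says that no $\kc$-point is above a $\kd$-point.
\item For $\cf_{\min}$ and $\emcf_{\min}$, put a $\kc$-point above a $\kd$-point iff they are compatible, and let $\zeta_1\equiv\alpha\rightsquigarrow\kc$ with $\alpha=\ka\lor\kb\lor\kc$. In $Y$ we have $N=\kd\cup\{o\}$, $G(\alpha,\kc)=\kc$, and $G(\alpha,\up\kc)=\up\kc=\ka\cup\kc$. By Lemma~\ref{lem:min}(a) and (d), $\zeta_1$ says that every $\kc$-point is above every $\kd$-point.
\end{itemize}
Let $\zeta\equiv\zeta_0\land\zeta_1$. If $\zeta$ holds in $Y$, choose $\kc$-points and $\kd$-points of $Y$ alternately, with increasing indices. By compatibility, their second components form an infinite chain. Conversely, given a chain $(p_i)$, the body $\zeta$ holds in the universe consisting of $o$ and all $\ka_i$, $\kb_i$, $\kc(i,p_i)$ and $\kd(i,p_i)$.
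\end{proof}

\end{document}
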